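# What Survives Model Collapse in Entity Ranking: Freezing Times and a log log n Threshold for the Best Item

Claude

*Autonomous unpublished manuscript*

**Abstract.** We consider the Bradley–Terry–Luce model when its maximum likelihood estimator is refitted, round after round, on its own synthetic comparisons alone. With $n$ items and $L$ comparisons of every pair per round, the fitted model collapses to a total order. We ask which order this is and when each part of it is decided. In mean squared rank error, it is exactly as accurate as one Plackett–Luce ranking drawn from the true scores. Its top is much more accurate. For bounded scores with a limiting distribution, the first $n^{o(1)}$ places freeze after $(c+o(1))nL/\log n$ rounds, with $c$ explicit, and all go to items whose true scores are asymptotically maximal. A single superior item finishes first with probability tending to one exactly when its lead exceeds $\log\log n$ by a diverging amount, with a Gumbel law in the critical window. A Plackett–Luce ranking needs a lead of $\log n$. For arbitrary scores and fixed $L$, the expected freezing time averaged over positions is $nL\bar h+o(n)$, where $\bar h$ is the mean entropy of a comparison. All results allow $L=1$.

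## 1 Introduction

Pairwise comparisons are used to rank players, products and language models (Chiang et al., 2024). In the Bradley–Terry–Luce (BTL) model (Bradley and Terry, 1952), item $i$ has a score $\theta_i^*$ and

$$
\mathbb P(i\text{ beats }j)=\sigma(\theta_i^*-\theta_j^*),\qquad \sigma(z)=\frac1{1+e^{-z}}.
$$

The Plackett–Luce (PL) model (Plackett, 1975) produces a full ranking with these pairwise marginals. It picks items one at a time with probabilities proportional to $e^{\theta_i^*}$.

Jin and Yu (2026) study the maximum likelihood estimator (MLE) when it is retrained on comparisons that it generated itself. They prove that optimal rates persist under the *augmentation workflow*, which keeps all earlier data. Their experimental baseline is the *discard workflow*, which keeps only the newest synthetic data. Under that workflow their fitted scores spread out and do not settle.

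Diverging scores still define an order. This suggests a question specific to ranking: **when the model has collapsed completely, what ranking is left?**

We answer it for the complete comparison graph, the case $p=1$ of their model. The natural guess is that the limit behaves like one PL draw. Indeed, the two have the same expected ranks. Moreover, if pairwise comparisons are replaced by choices among all $n$ items, retraining becomes the Wright–Fisher model, whose diffusion limit loses its types in reverse PL order (Littler, 1975).

The guess fails at the top of the ranking. With bounded scores, a PL draw gives first place to a mediocre item with probability bounded away from zero. The collapsed model gives it to a nearly optimal item (Theorem 1). The lead that the best item needs in order to finish first falls from $\log n$ to $\log\log n$ (Theorem 2). The reason is that the top is decided a factor $\log n$ sooner than the average position (Theorem 3).

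The analysis has two main difficulties. The trajectory of one item is not a Markov chain, because its variance depends on all the other scores. Also, the fitted scores become infinite, so arguments that need a bounded dynamic range do not apply. We work with expected ranks in place of scores, and we prove a Wilks-type estimate that holds on the whole closure of the model.

### 1.1 Related Works

**Ranking.** Entrywise guarantees for a single BTL fit are given by Chen et al. (2019) and, on general graphs, by Yang and Ma (2026). Hendrickx et al. (2019) and Chen (2023) relate estimation error to effective resistance, an idea we use in Appendix C. Yan et al. (2025) prove Wilks-type theorems in growing dimension under restrictions on the score range. Chetrite et al. (2017) determine when the strongest player wins one round-robin tournament. We also use two classical facts about tournaments: the count of cyclic triples (Kendall and Babington Smith, 1940) and the negative dependence of win totals (Huber, 1963).

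**Model collapse.** Shumailov et al. (2024) describe collapse under the discard workflow. Gerstgrasser et al. (2024) and Dey and Donoho (2024) show that accumulating data can prevent it. Suresh et al. (2024) obtain collapse rates for Bernoulli, Poisson, categorical and Gaussian models. Our Lemma 1 adapts the generating-function iteration from branching processes that appears in their bounds.

The closest work is Jangjoo et al. (2025). They observe that the mean parameters of a retrained exponential family form a martingale and are eventually absorbed. Our Proposition 1 is a direct consequence of this observation. In a diffusion approximation with fixed dimension, they also find that entropy falls at a rate proportional to the dimension. For two alleles, the entropy formula for the mean Wright–Fisher absorption time is classical (Ewens, 2004). Theorem 3(b) proves such a formula in growing dimension, with a fixed number of samples per pair, and through all the boundary faces that the process visits. We know of no earlier counterpart to Theorems 1 and 2.

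### 1.2 Notation

We write $[n]=\{1,\dots,n\}$ and $h(p)=-p\log p-(1-p)\log(1-p)$. Limits are taken as $n\to\infty$, and "with high probability" means with probability tending to one. The positive constants $c,C$ may change between lines. Rank 1 is the best rank.

### 1.3 Roadmap

Section 2 defines the process and Section 3 states the results. Section 4 sketches the main proof, and Section 5 discusses what remains open. Appendices A–C give complete proofs.

## 2 Model Formulation

Let $n\ge2$. Let $\mathcal B$ be the closure of the set of matrices $P_{ij}=\sigma(\theta_i-\theta_j)$ with $\theta\in\mathbb R^n$. An element of $\mathcal B$ consists of an ordered partition of $[n]$ into *blocks*, together with finite scores inside each block. An item beats every item of a lower block with probability one. Maximizing the likelihood over $\mathcal B$ gives the usual extended MLE (Barndorff-Nielsen, 1978).

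**Algorithm 1 (Iterative MLE under the discard workflow).** Set $P^{(0)}_{ij}=\sigma(\theta_i^*-\theta_j^*)$. For $t=0,1,2,\dots$:

1. Independently for $i<j$, draw $Y^{(t)}_{ij}\sim\mathrm{Bin}(L,P^{(t)}_{ij})$ and set $Y^{(t)}_{ji}=L-Y^{(t)}_{ij}$.
2. Let $P^{(t+1)}$ minimize $\ell_t(P)=-\sum_{i\ne j}Y^{(t)}_{ij}\log P_{ij}$ over $\mathcal B$.

Round 0 uses real data, and all later rounds use synthetic data. Let $\mathcal F_t$ be generated by the rounds before $t$.

To describe the minimizer, draw an arc $i\to j$ when $Y^{(t)}_{ij}>0$. On a strongly connected digraph the BTL likelihood has a finite maximizer, unique up to a shift (Zermelo, 1929; Ford, 1957). Since every pair is compared, the strong components are totally ordered. Thus $P^{(t+1)}$ is unique: its blocks are these components, each with its ordinary MLE. In particular, blocks can split but never merge or change order.

For $P\in\mathcal B$, define

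$$
w_{ij}=P_{ij}P_{ji},\qquad v_i=\sum_{j\ne i}w_{ij},\qquad r_i=1+\sum_{j\ne i}P_{ji}.
$$

A superscript $(t)$ denotes evaluation at $P^{(t)}$. The likelihood equations match fitted and observed win totals, so

$$
r_i^{(t+1)}=r_i^{(t)}-\frac{\xi_i^{(t)}}L,\qquad \xi_i^{(t)}=\sum_{j\ne i}\big(Y_{ij}^{(t)}-LP_{ij}^{(t)}\big). \tag{1}
$$

Hence $r_i^{(t)}$ is a martingale whose increments have conditional variance $v_i^{(t)}/L$.

For $1\le k<n$, put

$$
\Phi_k=\min_{|S|=k}\sum_{i\in S,\,j\notin S}P_{ji}=\min_{|S|=k}\sum_{i\in S}r_i-\binom{k+1}2. \tag{2}
$$

The $k$ strongest items attain the minimum. Once $\Phi_k=0$, these items hold the first $k$ places forever. Define the *freezing times* and the *collapse time* by

$$
\tau_k=\min\{t:\Phi_k^{(t)}=0\},\qquad \tau=\max_k\tau_k.
$$

They are almost surely finite by Lemma 1. The *collapsed ranking* $R=r^{(\tau)}$ is a random permutation of $[n]$.

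## 3 Main Results

### 3.1 Accuracy of the Collapsed Ranking

We begin with the sense in which the PL guess is right.

**Proposition 1.** *Let $R^{\rm PL}$ be the rank vector of one PL draw with scores $\theta^*$. For all $n$, $L$, $\theta^*$ and $a\in\mathbb R^n$,*

$$
\mathbb ER=\mathbb ER^{\rm PL},\qquad \mathbb E\|R-a\|_2^2=\mathbb E\|R^{\rm PL}-a\|_2^2.
$$

*Proof.* Both means equal $r^{(0)}$, by (1) and the pairwise marginals of PL. All permutations have the same Euclidean norm. ∎

Taking $a$ to be the true ranking shows that the expected Spearman correlation with the truth is that of one PL draw, whatever $L$ is. To study the top of $R$, we use the following condition on a set of items.

**Assumption 1.** Their true scores lie in a fixed interval $[\theta_{\min},\theta_{\max}]$. The empirical distribution of these scores converges weakly to a law $\mu$ whose support contains $\theta_{\max}$.

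Define

$$
I(z)=\int\sigma'(u-z)\,\mu(du),\qquad \rho(z)=\int_z^\infty\sqrt{I(u)}\,du,\qquad \rho_*=\rho(\theta_{\max}).
$$

Here $I(z)$ is the Fisher information per comparison about an item of score $z$. The corresponding distance from $z$ to $+\infty$ is $\rho(z)$, which is finite and strictly decreasing.

**Theorem 1 (The top freezes early and is nearly optimal).** *Suppose Assumption 1 holds for all $n$ items. Let $L=L_n\ge1$ be arbitrary and let $1\le K\le n^{o(1)}$. Then*

$$
\frac{\log n}{nL}\,\tau_K\xrightarrow{p}\frac{\rho_*^2}2,\qquad \min_{i:\,R_i\le K}\theta_i^*\xrightarrow{p}\theta_{\max}.
$$

*Proof.* See Appendix B.1–B.3. ∎

For example, if the scores are equally spaced in $[-1,1]$, every item in the final top $K$ has true rank $o_p(n)$. By contrast, the score of the PL winner has a limiting density proportional to $e^z$ on the whole interval.

The next result determines when the best item itself finishes first.

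**Theorem 2 (The $\log\log n$ threshold).** *Suppose Assumption 1 holds for items $2,\dots,n$, and that $\theta_1^*-\log\log n\to y\in[-\infty,\infty]$. Put $m_\mu=\int e^z\mu(dz)$. For every sequence $L=L_n\ge1$,*

$$
\mathbb P(R_1=1)\longrightarrow\exp\Big(-\frac{4m_\mu}{\rho_*^2}\,e^{-y}\Big).
$$

*Proof.* See Appendix B.4. ∎

If all other items have score zero, then $\rho_*=\pi/2$ and the limit is $\exp(-16\pi^{-2}e^{-y})$. For finite $y$, a PL draw puts item 1 first with probability of order $(\log n)/n$.

### 3.2 Time to Collapse

Let $\bar h=\binom n2^{-1}\sum_{i<j}h(P^{(0)}_{ij})$ be the mean entropy of a real comparison. The next theorem needs no assumption on the scores.

**Theorem 3 (Collapse time and entropy law).**

*(a) For all $n$, $L$ and $\theta^*$, we have $\mathbb E\tau\le nL+L\log(n^2L)$.*

*(b) For fixed $L$, uniformly over $\theta^*\in\mathbb R^n$,*

$$
\frac1{n-1}\sum_{k=1}^{n-1}\mathbb E\tau_k=nL\bar h+O(n^{19/20}).
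$$

*Proof.* See Appendix C. ∎

For equal scores and fixed $L$, first place is therefore decided after about $(\pi^2/8)\,nL/\log n$ rounds. The average position takes about $nL\log2$ rounds in expectation, and the whole ranking takes at most $(1+o(1))nL$.

## 4 Proof Sketch of Theorem 1

Let $x_i=(r_i-\frac12)/n$, which is essentially the fitted fraction of comparisons that item $i$ loses.

**Step I: Most items have not yet moved.** During $O(nL/\log n)$ rounds, a typical $x_i$ changes by $o(1)$. We deduce that the conditional variance of every $x_i$, including those that move far, is close to $A(x_i)/(nL)$ for a fixed function $A$.

**Step II: A race between rare events.** An item of true score $z$ brings $x_i$ near zero within $snL/\log n$ rounds with probability about $n^{-\rho(z)^2/(2s)}$. There are order $n$ items with scores near $\theta_{\max}$, so the first successes occur at $s=\rho_*^2/2$. At that time a union bound excludes all items with lower scores.

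**Step III: Freezing.** Once $K$ items have polynomially small $x_i$, the top $K$ freezes in negligible extra time.

For Theorem 2, an item of score $\log\log n+y$ starts with $x_1$ of order $1/\log n$. On that scale it behaves like Feller's (1951) branching diffusion. It finishes first if this diffusion dies out before the race in Step II ends.

## 5 Discussion

Under the discard workflow, the top of the ranking is fixed before most of the retraining noise has accumulated. It therefore retains information that an average measure such as Spearman correlation does not detect.

Our results cover the complete graph only. If a sparse Erdős–Rényi graph is redrawn each round, as in the experiments of Jin and Yu (2026), then (1) is no longer exact and the extended MLE need not be unique. We have not proved analogues in that setting. We also have not determined the leading constant of $\mathbb E\tau/(nL)$. For equal scores and fixed $L$, Theorem 3 places it between $\log2$ and 1.

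## Appendix A. Preliminaries

Let $\kappa_p(x)=\log(1-p+pe^x)-px$. Then $\kappa_p(0)=\kappa_p'(0)=0$. Since $|\sigma''|\le\sigma'$,

$$
e^{-|x|}p(1-p)\le\kappa_p''(x)\le e^{|x|}p(1-p). \tag{3}
$$

**Lemma 1.** *For all $k$, all $t\ge0$ and all integers $u\ge1$,*

$$
\mathbb P(\tau_k\le t+u\mid\mathcal F_t)\ge\exp\big(-4L\Phi_k^{(t)}/u\big).
$$

*Proof.* Let $S$ consist of the $k$ strongest items at time $t$, and let $U=\sum_{i\in S,j\notin S}Y^{(t)}_{ji}$. Summing (1) over $S$ gives $L\Phi_k^{(t+1)}\le U$. Given $\mathcal F_t$, the variable $U$ is a sum of independent Bernoulli variables with parameters at most $1/2$ and total mean $L\Phi_k^{(t)}$.

For $q\le1/2$ and $\lambda\ge0$, concavity in $q$ gives

$$
\log(1-q+qe^{-\lambda})\ge-q\phi(\lambda),\qquad \phi(\lambda)=-2\log\frac{1+e^{-\lambda}}2.
$$

We have $\phi'(\lambda)=2/(1+e^\lambda)\le16/(4+\lambda)^2$, so $\phi(\lambda)\le4\lambda/(4+\lambda)$. Hence

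$$
\mathbb E\big[e^{-\lambda L\Phi_k^{(t+1)}}\mid\mathcal F_t\big]\ge\exp\Big(-\frac{L\Phi_k^{(t)}}{1/\lambda+1/4}\Big).
$$

Iterate $u$ times and let $\lambda\to\infty$. ∎

The next lemma shows that items spend little time with small positive variance.

**Lemma 2.** *For $M\ge1$, let $b(P)=\#\{i:0<v_i\le M\}$. Then $\sum_{t\ge0}\mathbb E\,b(P^{(t)})\le CnLM^2$, with $C$ absolute.*

*Proof.* Label the items from strongest to weakest, and set $\Phi_0=\Phi_n=0$. For item $k$, put $u_+=\sum_{i<k}P_{ki}$ and $u_-=\sum_{j>k}P_{jk}$. Then $v_k\le u_++u_-\le2v_k$. Odds multiply in the BTL model, so $P_{ji}\le4P_{jk}P_{ki}$ for $i<k<j$. This extends to $\mathcal B$ by continuity, and gives

$$
u_+\le\Phi_{k-1}\le u_++4u_+u_-,\qquad u_-\le\Phi_k\le u_-+4u_+u_-.
$$

If $0<v_k\le M$, one of $\Phi_{k-1},\Phi_k$ therefore lies in $(0,6M^2]$. Hence $b(P)\le2\,\#\{k:0<\Phi_k\le6M^2\}$.

Whenever $\Phi_k\le6M^2$, Lemma 1 gives conditional probability at least $1/2$ that it vanishes within $\lceil48LM^2\rceil$ rounds. The expected number of rounds with $0<\Phi_k\le6M^2$ is thus at most $2\lceil48LM^2\rceil$. Sum over $k$. ∎

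## Appendix B. Proofs of Theorems 1 and 2

Call an item *ordinary* if Assumption 1 covers it. At most one item is not ordinary. All constants and $o(1)$ terms in this appendix are uniform in $L$, in the item considered, and in the score of the exceptional item. Put

$$
s_*=\rho_*^2/2,\qquad s_0=2s_*,\qquad T_s=\lfloor snL/\log n\rfloor,\qquad x_i=\frac1n\sum_{j=1}^nP_{ji},\qquad a_i=\frac{v_i}n.
$$

The sum includes $P_{ii}=1/2$, so $x_i=(r_i-\frac12)/n\in(0,1)$. By (1) and Hoeffding's lemma, the increment $\delta=x_i^{(t+1)}-x_i^{(t)}$ satisfies, given $\mathcal F_t$,

$$
\mathbb E\delta=0,\qquad \mathbb E\delta^2=\frac{a_i^{(t)}}{nL},\qquad \mathbb Ee^{\lambda\delta}\le e^{\lambda^2/(8nL)}\quad(\lambda\in\mathbb R). \tag{4}
$$

Let $F(z)=\int\sigma(u-z)\mu(du)$, so that $F'=-I$. Define $A=I\circ F^{-1}$ on $(0,1)$. This function is positive and $C^1$, with $A'(F(z))=-I'(z)/I(z)$. It follows that $|A'|\le1$ and that $A'\ge0$ on $(0,F(\theta_{\max})]$. Also $A(x)/x\to1$ as $x\downarrow0$, because $\sigma'/\sigma\to1$ at $-\infty$. A change of variables gives

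$$
\rho(z)=\int_0^{F(z)}A(u)^{-1/2}\,du. \tag{5}
$$

Weak convergence is uniform over uniformly bounded, uniformly Lipschitz test functions. Hence $x_i^{(0)}=F(\theta_i^*)+o(1)$.

### B.1 Step I

Let $c_0=\sigma(\theta_{\min}-\theta_{\max})/4$. Ordinary items have $x_i^{(0)}\in[2c_0,1-2c_0]$. Set

$$
\gamma=\min\{c_0^2/s_0,\,1/2\},\qquad \eta=n^{-\gamma/2},\qquad H_i=\inf\{t:x_i^{(t)}\le\eta\}.
$$

Let $\zeta$ be the first time at which either of the following conditions fails:

$$
\frac1n\sum_i|x_i^{(t)}-x_i^{(0)}|\le(\log n)^{-1/4},\qquad \#\{i:x_i^{(t)}<c_0\}\le n^{1-\gamma}. \tag{6}
$$

**Lemma 3.** *With high probability $\zeta>T_{s_0}$. At all times $t<\zeta$ and for all $i$, with deterministic $o(1)$ terms:*

*(a) $a_i=A(x_i)+o(1)$;*

*(b) $x_i-x_i^2/c_0-2n^{-\gamma}\le a_i\le x_i$;*

*(c) $a_i=(1+o(1))A(x_i)$ whenever $\eta\le x_i\le1-c_0$.*

*Proof.* Doob's inequality gives $\mathbb E\max_{t\le T_{s_0}}|x_i^{(t)}-x_i^{(0)}|\le C/\sqrt{\log n}$. By (4) and the maximal Azuma–Hoeffding inequality, an ordinary item falls below $c_0$ by time $T_{s_0}$ with probability at most $n^{-2\gamma}$. Markov's inequality, applied to each condition in (6), proves the first claim.

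(a) By continuity, it suffices to treat a matrix with finite scores $\theta$ that satisfies the first condition in (6) with its right side doubled. Put $\Delta=\theta-\theta^*$, and let $S$ index its $\lfloor n/2\rfloor$ largest entries. Shift $\theta$ so that $\Delta\ge0$ on $S$ and $\Delta\le0$ off $S$. Then

$$
\sum_{i\in S,\,j\notin S}\big(P_{ij}-P_{ij}^{(0)}\big)=n\sum_{i\in S}\big(x_i^{(0)}-x_i\big)=o(n^2).
$$

Every term on the left is nonnegative. If $i$ and $j$ are ordinary, the term is at least $c\min\{1,|\Delta_i|+|\Delta_j|\}$. Thus $n^{-1}\sum_i\min\{1,|\Delta_i|\}=o(1)$, and uniformly in $z$,

$$
\frac1n\sum_j\sigma(\theta_j-z)=F(z)+o(1),\qquad \frac1n\sum_j\sigma'(\theta_j-z)=I(z)+o(1).
$$

Take $z=\theta_i$ and use $|A'|\le1$.

(b) Every matrix in $\mathcal B$ satisfies $P_{ki}\ge P_{kj}P_{ji}$. Averaging over $k$ gives $P_{ji}\le x_i/x_j$. Separating the items with $x_j<c_0$, we obtain

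$$
\frac1n\sum_jP_{ji}^2\le n^{-\gamma}+\frac{x_i^2}{c_0}.
$$

The claim follows from $a_i=x_i-n^{-1}\sum_jP_{ji}^2-1/(4n)$.

(c) Fix a small $\varepsilon>0$. For $x_i\in[\varepsilon,1-c_0]$, use (a) and the positivity of $A$. For $x_i\in[\eta,\varepsilon]$, part (b) gives $|a_i/x_i-1|\le\varepsilon/c_0+2\eta$. Since $A(x)/x\to1$ at zero, letting $\varepsilon\downarrow0$ completes the proof. ∎

### B.2 Step II

**Lemma 4.** *Fix $z\le\theta_{\max}$ and $0<s\le s_0$ with $2s<\rho(z)^2$. With high probability, no ordinary item with $\theta_i^*\le z$ has $H_i\le T_s$.*

*Proof.* Let $f(x)=\int_0^x(A(u)+\varepsilon)^{-1/2}du$. By (5), we can fix $\varepsilon>0$ so that $q=f(F(z))$ satisfies $q^2>2s$. The derivatives $f'$ and $f''$ are bounded. By Lemma 3(a), $f'(x_i)^2a_i\le1$ before $\zeta$ when $n$ is large.

Put $\lambda=q\log n/s$ and $G=f(x_i^{(t+1)})-f(x_i^{(t)})$. Given $\mathcal F_t$ with $t<\zeta$, Taylor's theorem and (4) yield

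$$
|\mathbb EG|\le\frac C{nL},\qquad \mathbb EG^2\le\frac1{nL}+\frac C{(nL)^{3/2}},\qquad \mathbb E|G|^3e^{\lambda|G|}\le\frac C{(nL)^{3/2}}.
$$

Since $e^u\le1+u+u^2/2+|u|^3e^{|u|}$, the process

$$
\exp\Big\{-\lambda f(x_i^{(t)})-\frac t{nL}\Big(\frac{\lambda^2}2+C\log n\Big)\Big\},
$$

stopped at $\zeta$, is a supermartingale. We have $f(x_i^{(0)})\ge q-o(1)$ and $f(\eta)=o(1)$. Optional stopping gives

$$
\mathbb P(H_i\le T_s\wedge\zeta)\le\exp\Big\{-\lambda(q-o(1))+\frac{s\lambda^2}{2\log n}+C\Big\}=n^{-q^2/(2s)+o(1)}.
$$

This is $o(1/n)$. Conclude by a union bound and Lemma 3. ∎

For the converse, we change measure for one item at a time and bound a second moment.

**Lemma 5.** *Fix $s\in(s_*,s_0]$. There are $c,\varepsilon>0$ such that, with high probability, at least $cn^\varepsilon$ items have $H_i\le T_s$.*

*Proof.* Choose $\rho_*<q'<q<\sqrt{2s}$. Put $\lambda=q\log n/s$ and $2\varepsilon=1-q^2/(2s)$. Let $\mathcal C$ be the set of ordinary items with $\rho(\theta_i^*)<q'$. Assumption 1 gives $|\mathcal C|\ge cn$.

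*Change of measure.* For $i\in\mathcal C$, define

$$
\nu_i=T_s\wedge\zeta\wedge\inf\{t:x_i^{(t)}\notin(\eta,1-c_0)\},\qquad \beta_t=\frac{\lambda}{nL\sqrt{a_i^{(t)}}}\quad(t<\nu_i).
$$

Lemma 3(c) gives $a_i^{(t)}\ge c\eta$ for $t<\nu_i$, so $\beta_t=o(1)$. Let $\mathbb Q_i$ have density

$$
Z_i=\prod_{t<\nu_i}\exp\Big\{\beta_t\xi_i^{(t)}-L\sum_{j\ne i}\kappa_{P_{ij}^{(t)}}(\beta_t)\Big\}
$$

with respect to $\mathbb P$. Under $\mathbb Q_i$, the comparisons in round $t<\nu_i$ remain conditionally independent, and the log-odds in favor of $i$ increase by $\beta_t$. By (3), $\xi_i^{(t)}$ has conditional mean $(1+o(1))\lambda\sqrt{a_i^{(t)}}$ and conditional variance $(1+o(1))nLa_i^{(t)}$.

Each summand of $\log Z_i$ therefore has conditional mean $(1+o(1))\lambda^2/(2nL)$ and conditional variance $(1+o(1))\lambda^2/(nL)$. The means sum to at most $(1-2\varepsilon+o(1))\log n$, and the variances to $O(\log n)$. By Chebyshev's inequality,

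$$
\mathbb Q_i(Z_i\le n^{1-\varepsilon})=1-o(1). \tag{7}
$$

*The tilted item reaches $\eta$.* Let $f(x)=\int_0^xA(u\wedge(1-c_0))^{-1/2}du$. It is concave near zero, and $f'$ is Lipschitz away from zero. Hence

$$
f(x+\delta)\le f(x)+f'(x)\delta+C\delta^2\qquad\text{for }x,\,x+\delta\in(0,1).
$$

Apply this to the increments $\delta=-\xi_i^{(t)}/(nL)$ for $t<\nu_i$. By Lemma 3(c), under $\mathbb Q_i$ the linear term has conditional mean $-(1+o(1))\lambda/(nL)$ and conditional variance $O(1/(nL))$. The quadratic term has conditional mean $O(1/(nL))$. Since $T_s/(nL)\to0$, Doob's and Markov's inequalities show that, with $\mathbb Q_i$-probability $1-o(1)$,

$$
f(x_i^{(t)})\le f(x_i^{(0)})-qt/T_s+o(1)\qquad\text{for all }t\le\nu_i.
$$

On this event $x_i^{(\nu_i)}<1-c_0$, because $x_i^{(0)}\le1-2c_0$. Also $\nu_i<T_s$, because $f\ge0$ and $f(x_i^{(0)})\le q'+o(1)$. Together with (7), this shows that

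$$
E_i=\{Z_i\le n^{1-\varepsilon},\ H_i\wedge\zeta\le T_s\}\quad\text{satisfies}\quad\mathbb Q_i(E_i)=1-o(1).
$$

*Second moment.* Take $i\ne j$, and regard the factors of $Z_i$ and $Z_j$ as one after their stopping times. Given $\mathcal F_t$, the two round-$t$ factors have mean one under $\mathbb P$ and share only the variable $Y_{ij}^{(t)}$. One is nondecreasing in this variable and the other is nonincreasing. Their product thus has conditional mean at most one, and so $\mathbb EZ_iZ_j\le1$.

Let $V=|\mathcal C|^{-1}\sum_{i\in\mathcal C}Z_i\mathbf 1_{E_i}$. Then $\mathbb EV\to1$ and $\mathbb EV^2\le1+n^{1-\varepsilon}/|\mathcal C|\to1$. Hence $V\to1$ in probability. At least $|\mathcal C|V/n^{1-\varepsilon}$ of the events $E_i$ occur. Since $\zeta>T_s$ with high probability, the lemma follows. ∎

### B.3 Step III and Proof of Theorem 1

Fix $s_*<s<s'\le s_0$. Among the items with $H_i\le T_s$, let $S$ consist of the first $K$ to reach $\eta$, with ties broken by label. If there are fewer than $K$, take them all. Lemma 5 gives $|S|=K$ with high probability.

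The event $\{i\in S\}$ belongs to $\mathcal F_{H_i\wedge T_s}$. Optional stopping therefore gives $\mathbb E\sum_{i\in S}x_i^{(T_s)}\le K\eta$. When $|S|=K$, we have $\Phi_K\le n\sum_{i\in S}x_i$. By Lemma 1,

$$
\mathbb P(\tau_K>T_{s'})\le o(1)+\frac{4nLK\eta}{T_{s'}-T_s}=o(1)+O(K\eta\log n)\to0. \tag{8}
$$

This bound also holds in the setting of Theorem 2.

Now suppose that all items are ordinary. An item with $R_i\le K$ has $x_i^{(\tau_K)}\le K/n\le\eta$ for large $n$, so $H_i\le\tau_K$. Lemma 4 with $z=\theta_{\max}$ gives $\tau_K>T_s$ with high probability for every $s<s_*$. With (8), this proves the first limit.

Given $z<\theta_{\max}$, choose $s'\in(s_*,s_0]$ with $2s'<\rho(z)^2$. With high probability $\tau_K\le T_{s'}$, and by Lemma 4 no item of score at most $z$ has reached $\eta$ by then. No such item has $R_i\le K$, which proves the second limit. ∎

### B.4 Proof of Theorem 2

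Let $X_t=x_1^{(t)}\log n$ and $\alpha=\log n/(nL)$. The assumptions give $X_0\to\bar X:=m_\mu e^{-y}\in[0,\infty]$. Fix $s\in(0,s_0]$ and $\varepsilon>0$. On $[0,s]\times[0,\infty)$, the function

$$
g(u,X)=\exp\Big(-\frac{2X}{s+\varepsilon-u}\Big)
$$

solves $\partial_ug+\frac12X\partial_X^2g=0$. Its derivatives of order at most three are bounded, and so is $X^2\partial_X^2g$.

By (4) and Lemma 3(b), for $t<\zeta$ the increment of $X_t$ has conditional mean zero and second moment $\alpha\{X_t+o(1)(1+X_t^2)\}$. Its third absolute moment is $O((nL)^{-3/2}\log^3n)=o(\alpha)$. By Taylor's theorem, $g(\alpha t,X_t)$ has conditional drift $o(\alpha)$ per round. Summing up to $T_s\wedge\zeta$ and using Lemma 3, we obtain

$$
\mathbb Ee^{-2X_{T_s}/\varepsilon}\longrightarrow e^{-2\bar X/(s+\varepsilon)}. \tag{9}
$$

*Upper bound.* Take $s>s_*$. If $R_1=1$ and $\tau_1\le T_s$, then $X_{T_s}=\log n/(2n)$. By (8) and (9),

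$$
\limsup\mathbb P(R_1=1)\le e^{-2\bar X/(s+\varepsilon)}.
$$

*Lower bound.* Take $s+3\varepsilon<s_*$. Apply Lemma 1 at time $T_s$ with $u=\lceil2\varepsilon/\alpha\rceil$. Since $\Phi_1\le nx_1$, for large $n$,

$$
\mathbb P(\tau_1\le T_{s+3\varepsilon})\ge\mathbb Ee^{-2X_{T_s}/\varepsilon}.
$$

By Lemma 4, the probability that an ordinary item has been fixed in first place by time $T_{s+3\varepsilon}$ tends to zero. Thus (9) gives

$$
\liminf\mathbb P(R_1=1)\ge e^{-2\bar X/(s+\varepsilon)}.
$$

Let $\varepsilon\downarrow0$ and then $s\to s_*$ in both bounds. The common limit is $\exp(-4m_\mu e^{-y}/\rho_*^2)$. ∎

## Appendix C. Proof of Theorem 3

### C.1 Proof of Part (a)

Put $W=\sum_{i<j}w_{ij}$ and $D=\frac12\big(\sum_{k=1}^nk^2-\sum_ir_i^2\big)$. Since $\sum_ir_i=\binom{n+1}2$, we have $D\le n^3/24$. By (1),

$$
\mathbb E[D^{(t+1)}\mid\mathcal F_t]=D^{(t)}-W^{(t)}/L. \tag{10}
$$

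Draw one comparison of each pair from $P$, and let $l_i$ count the losses of $i$. A transitive triple has exactly one item that loses twice, so there are $\binom n3-\sum_i\binom{l_i}2$ cyclic triples. The expectation of this count is $D-W$.

In the BTL model, both cyclic orientations of $\{i,j,k\}$ have probability $\sqrt{w_{ij}w_{jk}w_{ki}}$. Let $\Sigma$ be the symmetric matrix with entries $\sqrt{w_{ij}}$ and zero diagonal. Then

$$
0\le D-W=\tfrac13\operatorname{tr}\Sigma^3\le\tfrac13(\operatorname{tr}\Sigma^2)^{3/2}.
$$

Hence $D\le g(W)$, where $g(w)=w+\frac13(2w)^{3/2}$.

For $t\ge1$, each $L\Phi_k^{(t)}$ is an integer by (1) and (2). Also $W\ge\Phi_k/2$ for every $k$. So $W^{(t)}\ge1/(2L)$ for $1\le t<\tau$. Define the increasing concave function

$$
\psi(x)=\int_0^x\frac{du}{\max\{g^{-1}(u),\,1/(2L)\}}.
$$

For $1\le t<\tau$ we have $\psi'(D^{(t)})W^{(t)}\ge1$. By (10) and concavity, $\psi(D^{(t)})$ then falls by at least $1/L$ per round in conditional expectation. Since $D\le g(n^2/8)$, it follows that $\mathbb E\tau\le1+L\psi(g(n^2/8))$. Finally,

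$$
\psi(g(n^2/8))=2Lg\Big(\frac1{2L}\Big)+\int_{1/(2L)}^{n^2/8}\frac{1+\sqrt{2w}}w\,dw=n+\log(n^2L)+1-\log4-\frac4{3\sqrt L}.
$$

This is at most $n+\log(n^2L)-1/L$, which proves (a). ∎

### C.2 A Wilks Estimate on the Closed Model

From now on, constants may depend on $L$. Fix $P\in\mathcal B$ and draw one round from it, with loss $\ell$ and MLE $\widehat P$. Let $\Lambda=\ell(P)-\ell(\widehat P)$ be the log-likelihood ratio. Put $d(P)=\#\{k:\Phi_k>0\}$, and define $b(P)$ as in Lemma 2 with $M=n^{1/3}$.

**Lemma 6.** *Uniformly over $P\in\mathcal B$,*

$$
\big|\mathbb E\Lambda-\tfrac12d(P)\big|\le C\big(n^{19/20}+b(P)\,n^{1/4}\log^2n\big).
$$

*Proof.* Since $0\le\mathbb E\Lambda\le\mathbb E\ell(P)\le Ln^2$, we may assume that $n$ is large. The blocks of $\widehat P$ refine those of $P$, so $\widehat P$ is a limit of matrices obtained by shifting scores within the blocks of $P$. Therefore

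$$
\Lambda=\sup_{\Delta\in\mathbb R^n}\sum_{i<j}\Big\{(Y_{ij}-LP_{ij})(\Delta_i-\Delta_j)-L\kappa_{P_{ij}}(\Delta_i-\Delta_j)\Big\}. \tag{11}
$$

Pairs in different blocks contribute zero.

*Binning.* Let $m=\#\{i:v_i>0\}$. Divide each block of size at least two into nonempty *bins*, according to the integer part of the score. The *distance* between two bins of a block is the absolute difference of these integers. For distinct items in bins at distance $z$,

$$
ce^{-z}\le w_{ij}\le Ce^{-z},\qquad h(P_{ij})\le C(1+z)e^{-z}. \tag{12}
$$

Let $N$ be the number of bins, and choose one item from each. By (12), their values $v_i$ sum to at most $Cn$. All but $b$ of these values exceed $M$. Also, $m-d$ is the number of blocks of size at least two. Hence

$$
N\le b+Cn^{2/3},\qquad m-N\le d\le m. \tag{13}
$$

*Lower bound.* In (11), take $\Delta_i=\xi_i/(Lv_i)$ if $v_i>M$, and $\Delta_i=0$ otherwise. Bernstein's inequality gives $\|\Delta\|_\infty\le\varepsilon:=C\sqrt{\log n/M}$ with probability at least $1-n^{-10}$. On that event, (3) gives

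$$
\Lambda\ge Q:=\langle\Delta,\xi\rangle-\frac{e^{2\varepsilon}}2L\sum_{i<j}w_{ij}(\Delta_i-\Delta_j)^2.
$$

We always have $\Lambda\ge0$ and $|Q|\le Cn^4$, so $\mathbb E\Lambda\ge\mathbb EQ-1$.

Now $\mathbb E\langle\Delta,\xi\rangle=m-b$. Since $\operatorname{Cov}(\xi_i,\xi_j)=-Lw_{ij}$,

$$
\mathbb E\,L\sum_{i<j}w_{ij}(\Delta_i-\Delta_j)^2=m-b+\sum_{i\ne j:\ v_i,v_j>M}\frac{w_{ij}^2}{v_iv_j}\le(m-b)\Big(1+\frac1{4M}\Big).
$$

Consequently,

$$
\mathbb E\Lambda\ge\tfrac12(m-b)-Cn^{5/6}\sqrt{\log n}. \tag{14}
$$

*A subgraph of small resistance.* Put $J=n^{1/8}$. Call two bins $B,B'$ of one block, possibly equal, *strongly linked* if $|B||B'|e^{-z}\ge J^2$, where $z$ is their distance. A pair of items is *strong* if its bins are strongly linked. The other pairs within blocks are *weak*.

For a pair $e=(i,j)$ with $i<j$, let $\mathbf b_e$ be the $i$th standard basis vector minus the $j$th. Let

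$$
\Gamma=L\sum_{e\text{ strong}}w_e\mathbf b_e\mathbf b_e^\top,
$$

with pseudoinverse $\Gamma^\dagger$. We claim that

$$
\mathbf b_e^\top\Gamma^\dagger\mathbf b_e\le C/J\qquad\text{for every strong }e. \tag{15}
$$

The left side is an effective resistance. By Thomson's principle, it is at most the energy $\sum_{e'}f_{e'}^2/(Lw_{e'})$ of any unit flow $f$ between the endpoints of $e$ along strong pairs.

Let the endpoints be $i\in B$ and $j\in B'$, with $|B|\le|B'|$. Then $|B'|\ge J$. All pairs inside a bin of size at least $J$ are strong. Within such a bin, moving unit mass from one item to the uniform distribution, or back, costs energy at most $C/J$.

- If $|B|<J$, send the flow from $i$ uniformly to $B'$ and then to $j$. The first stage costs at most $Ce^z/|B'|\le C|B|/J^2\le C/J$.
- If $|B|\ge J$, spread the flow uniformly over $B$, move it uniformly to $B'$, and collect it at $j$. The middle stage is omitted when $B=B'$, and otherwise costs at most $Ce^z/(|B||B'|)\le C/J^2$.

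There are at most three stages, so (15) follows.

*Upper bound.* Let $\xi'=\sum_{e\text{ strong}}(Y_e-LP_e)\mathbf b_e$ and $\varphi_e=\mathbf b_e^\top\Gamma^\dagger\xi'$. The vector $\xi'$ has covariance $\Gamma$ and lies in its range.

For strong $e$, the variable $\varphi_e$ is a linear combination of independent centered Bernoulli variables. By (15) and Cauchy–Schwarz, its variance and the absolute values of its coefficients are at most $C/J$. Bernstein's inequality shows that, with probability at least $1-n^{-10}$, every strong $e$ has $|\varphi_e|\le\varepsilon':=C\sqrt{\log n/J}$.

For $w=p(1-p)$ and $|a|<1$,

$$
\sup_x\{wax-\kappa_p(x)\}=\mathrm{KL}\big(\mathrm{Ber}(p+wa)\,\|\,\mathrm{Ber}(p)\big)\le\frac{wa^2}{2(1-|a|)}.
$$

The inequality follows from Taylor's theorem, because $q(1-q)\ge w(1-|a|)$ for $q$ between $p$ and $p+wa$. On the event above, for every $\Delta$, the strong pairs therefore contribute to (11)

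$$
L\sum_{e\text{ strong}}\big\{w_e\varphi_e\,\mathbf b_e^\top\Delta-\kappa_{P_e}(\mathbf b_e^\top\Delta)\big\}\le\frac{\xi'^\top\Gamma^\dagger\xi'}{2(1-\varepsilon')}.
$$

The numerator has mean $\operatorname{rank}\Gamma\le m$.

A weak pair contributes at most $-Y_{ij}\log P_{ij}-Y_{ji}\log P_{ji}$, which is nonnegative and has mean $Lh(P_{ij})$. Each bin has at most two bins at any given distance. By (12), these means sum to at most

$$
CN\sum_{z\ge0}(1+z)\min\{J^2,\,n^2e^{-z}\}\le CNJ^2\log^2n.
$$

On the exceptional event, use $\Lambda\le\ell(P)$, the bound $\mathbb E\,\ell(P)^2\le Cn^4$, and Cauchy–Schwarz. Altogether,

$$
\mathbb E\Lambda\le\tfrac12m+Cn^{15/16}\sqrt{\log n}+CNn^{1/4}\log^2n.
$$

Combining this with (13) and (14) proves the lemma. ∎

### C.3 Proof of Part (b)

Let $\mathcal S(P)=L\sum_{i<j}h(P_{ij})$. Then $\mathbb E[\ell_t(P^{(t)})\mid\mathcal F_t]=\mathcal S(P^{(t)})$.

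We also have $\ell_t(P^{(t+1)})=\mathcal S(P^{(t+1)})$. Indeed, write $\widehat\theta$ for the scores within the blocks of $P^{(t+1)}$. Outcomes between these blocks agree exactly with their fitted values, so

$$
\ell_t(P^{(t+1)})-\mathcal S(P^{(t+1)})=-\sum_i\widehat\theta_i\sum_{j\ne i}\big(Y_{ij}^{(t)}-LP_{ij}^{(t+1)}\big)=0
$$

by the likelihood equations.

The log-likelihood ratio $\Lambda_t$ of round $t$ thus satisfies $\mathbb E\Lambda_t=\mathbb E\mathcal S(P^{(t)})-\mathbb E\mathcal S(P^{(t+1)})$. The entropy is bounded and vanishes from time $\tau$ on. Therefore

$$
\sum_{t\ge0}\mathbb E\Lambda_t=L\binom n2\bar h.
$$

By definition, $\sum_td(P^{(t)})=\sum_k\tau_k$. Both $\Lambda_t$ and $d(P^{(t)})$ vanish for $t\ge\tau$. Sum Lemma 6 over $t<\tau$, and apply part (a) and Lemma 2:

$$
\Big|L\binom n2\bar h-\frac12\sum_k\mathbb E\tau_k\Big|\le Cn^{19/20}\,\mathbb E\tau+Cn^{5/3}\,n^{1/4}\log^2n=O(n^{39/20}).
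$$

Dividing by $(n-1)/2$ completes the proof. ∎
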